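# Reformulating Preference Robust Risk Minimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who has compared finitely many random payoffs has usually not singled out one risk measure. Delage and Li showed that the worst-case risk over all convex risk measures that agree with the comparisons can be minimized by solving a linear program followed by a second program, which is convex when the decision set is convex and the payoff is concave. Their result concerns a finite outcome space. It allows coherence to be imposed, and also law invariance when the outcomes are equally likely. In this work, we prove all four versions by one short argument. We support a risk measure at a given payoff by a shifted expected loss or, under law invariance, by a shifted spectral risk measure with one parameter per value of that payoff. Both programs can be read from these supporting measures, so no exponentially large program has to be built and then reduced. The only outside results needed are the existence of subgradients and linear programming duality. The argument also covers finitely valued payoffs on an atomless space, where probabilities need not be rational.

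## 1 Introduction

The axioms of coherent and convex risk measures (see Artzner et al. (1999) and Föllmer and Schied (2002)) leave a great deal of freedom, even once law invariance is added. Delage and Li (2015) therefore proposed to retain every measure that agrees with a list of pairwise comparisons and to minimize the largest of the resulting risks. Their main result, stated in Propositions 3.3, 3.4, 3.9, 3.12 and 3.13 of their paper, reformulates this problem exactly in two stages. Under law invariance, the sizes of the two programs depend only on the number of payoffs compared and on the sizes of the supports involved.

The original proof is long. The convex case is obtained from a study of worst-case acceptance sets (their Proposition 3.2 and Lemmas B.1 to B.3). Law invariance is then enforced by adding all permutations of the compared payoffs (Lemma 3.7). The resulting programs, of factorial size, are reduced by symmetrization and two uses of Birkhoff's theorem (Lemma 3.8 and Proposition 3.9). Four further rounds of aggregation remove the dependence on the number of outcomes (Corollaries C.1 and C.2). The two coherent cases are left to analogous arguments. In related work, Li (2021) studies inverse problems through conjugate duality, with a separate analysis for law invariance. Wu et al. (2022) treat quasi-concave choice functions and again handle law invariance by reducing exponentially large formulations. This suggests the following question:

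> "Can the small programs be obtained directly, and in all four cases at once?"

In this work, we show that they can. The idea is to take a subgradient of the risk measure in the small space of payoffs that are constant wherever the payoff of interest is constant. This subgradient defines an elementary risk measure that lies below the original one everywhere and touches it at that payoff. The first program asks for one such measure at each compared payoff. The dual of the second asks for one more, at the payoff being evaluated. Taking maxima gives the converse statements.

The ingredients are classical. Interpolating data by an envelope of supporting affine functions is the method of Afriat (1967) (see also Boyd and Vandenberghe (2004, section 6.5.5)). It is used in preference robust optimization by Armbruster and Delage (2015) and Haskell et al. (2018). Under law invariance our elementary measures are the spectral measures of Acerbi (2002). Lemma 3.1 below is a local, finite form of the representations of Kusuoka (2001) and Frittelli and Rosazza Gianin (2005), and it uses the known fact that averaging a payoff does not increase its risk (see Cherny and Grigoriev (2007)). Lemma 3.2 rests on the rearrangement inequality of Hardy et al. (1934) and Hoeffding (1940); Bonalli et al. (2025) develop this transport view of risk measures in general. Stability under maxima and the dualization of an assignment problem already appear in Delage and Li (2015). We prove what we need from these sources. Our contribution is the direct derivation, which to our knowledge has not been given before.

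Section 2 states the result and section 3 proves it. We conclude in section 4. Appendix A treats atomless outcome spaces.

**Remark 1.1.** Statement numbers and comments on the original proof refer to the January 2015 manuscript of Delage and Li. We prove their programs with the constraints exactly as printed there, up to positive rescaling.

## 2 The Preference Robust Problem and Its Reformulation

Let $\Omega$ be a finite outcome space with probability measure $P$, and call any $X:\Omega\to\mathbb R$ a payoff. A *convex risk measure* is a real-valued, convex, nonincreasing function $\rho$ of the payoff such that $\rho(X+a)=\rho(X)-a$ for $a\in\mathbb R$ and $\rho(0)=0$. It is *coherent* if $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda\ge0$. It is *law invariant* if $\rho(X)$ depends only on the distribution of $X$. Each of these two properties may be imposed or not, which gives four cases.

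We are given payoffs $X_1=0,X_2,\dots,X_J$ and a set of comparisons $\bar{\mathcal E}\subseteq\{1,\dots,J\}^2$. Let $\mathcal R$ be the set of convex risk measures that have the imposed properties and satisfy $\rho(X_i)\le\rho(X_j)$ for all $(i,j)\in\bar{\mathcal E}$. When a decision $x\in\mathcal X$ yields the payoff $Z(x)$, the problem of interest is

$$
\min_{x\in\mathcal X}\ \varrho_{\mathcal R}(Z(x)),\qquad \varrho_{\mathcal R}(Z):=\sup_{\rho\in\mathcal R}\rho(Z). \tag{1}
$$

**Assumption 2.1.** *The measure $P$ is uniform on $\Omega$.*

Without law invariance this is no restriction, since $P$ does not enter (1). With law invariance it is the setting of Delage and Li, who assume rational probabilities and realize all distributions on a uniform space whose size is a common denominator (their Assumption 3.11 and Appendix C). Any such space may be used here.

Each $X_j$ comes with a partition $\mathcal P_j$ of $\Omega$ into $M_j$ nonempty cells on which it is constant. We write $\vec X_j\in\mathbb R^{M_j}$ for its values and $p^j$ for the probabilities of the cells. Likewise, every $Z(x)$ is constant on the cells of a fixed partition $\mathcal P_0$, with values $\vec Z(x)\in\mathbb R^{M_0}$ and probabilities $p^0$. Without law invariance, all cells are taken to be singletons. With it, one may use the level sets of $X_j$ and, when $Z(x)=r(x,\xi)$, those of $\xi$.

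Let $\Delta_j$ be the set of probability vectors in $\mathbb R^{M_j}$, and define the nonempty polytopes

$$
\mathcal K_{ji}:=\begin{cases}\{I\}&\text{without law invariance,}\\[2pt]
\{C\in\mathbb R_+^{M_j\times M_i}\mid C\vec 1=\vec 1,\ C^\top p^j=p^i\}&\text{with law invariance.}\end{cases}
$$

The first stage is the linear program

$$
\begin{aligned}
\max\quad&\textstyle\sum_{j=1}^J\delta_j&&\text{(2a)}\\
\text{subject to}\quad&\delta_1=0,\qquad \delta_i\le\delta_j\quad\forall\,(i,j)\in\bar{\mathcal E},&&\text{(2b)}\\
&u_{ij}-\vec X_j^\top y_j+\delta_i-\delta_j\ge0\quad\forall\,i\ne j,&&\text{(2c)}\\
&y_j\in\Delta_j\quad\forall\,j.&&\text{(2d)}
\end{aligned}
$$

When coherence is imposed, (2c) is replaced with

$$
-\vec X_j^\top y_j-\delta_j\ge0\quad\forall\,j,\qquad\quad u_{ij}+\delta_i\ge0\quad\forall\,i\ne j. \tag{2c$'$}
$$

Without law invariance, $u_{ij}$ stands for $\vec X_i^\top y_j$. With it, $u_{ij}$ stands for $\vec 1^\top v_{ij}+\vec 1^\top w_{ij}$, where the additional variables $v_{ij}\in\mathbb R^{M_i}$ and $w_{ij}\in\mathbb R^{M_j}$ must satisfy

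$$
\frac{(v_{ij})_m}{p^i_m}+\frac{(w_{ij})_n}{p^j_n}\le(\vec X_i)_m\frac{(y_j)_n}{p^j_n}\quad\forall\,m,n. \tag{2e}
$$

This is constraint (16d) of Delage and Li, with row $m$ divided by $p^i_m$.

Given an optimal $\bar\delta$ from (2), the second stage is

$$
\begin{aligned}
\min_{x\in\mathcal X,\,t,\,\theta,\,\{C_j\}}\quad&t&&\text{(3a)}\\
\text{subject to}\quad&\vec Z(x)+t\ge\textstyle\sum_jC_j\vec X_j+\bar\delta^\top\theta,&&\text{(3b)}\\
&\theta_j\ge0,\quad C_j\in\theta_j\mathcal K_{0j}\quad\forall\,j,&&\text{(3c)}\\
&\vec 1^\top\theta=1,&&\text{(3d)}
\end{aligned}
$$

where (3d) is dropped when coherence is imposed. The condition on $C_j$ is linear. It reads $C_j=\theta_jI$ without law invariance, and $C_j\ge0$, $C_j\vec 1=\theta_j\vec 1$, $C_j^\top p^0=\theta_jp^j$ with it.

**Proposition 2.2.** *(Delage and Li (2015)) Under Assumption 2.1, the following hold in each of the four cases.*

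*(a) Problem (2) is feasible if and only if $\mathcal R\neq\emptyset$.*

*(b) If $\mathcal R\ne\emptyset$, then (2) has an optimal solution, and every optimal solution has $\bar\delta_j=\varrho_{\mathcal R}(X_j)$ for all $j$.*

*(c) If $\mathcal R\ne\emptyset$, then for each fixed $x$ the minimum in (3) is attained and equals $\varrho_{\mathcal R}(Z(x))$. Hence (1) and (3) have the same optimal value and the same optimal decisions.*

It is plain from (3b) that (3) is a convex program when $\mathcal X$ is convex and the entries of $\vec Z(x)$ are concave. The four cases are Propositions 3.3, 3.4, 3.12 and 3.13 of Delage and Li. Their Proposition 3.9 is the law-invariant convex case with singleton cells.

**Example 2.1.** Assumption 2.1 cannot simply be deleted. Let $\Omega=\{1,2\}$ have probabilities $1/3$ and $2/3$, as in Bonalli et al. (2025, Remark 4.7). Take $X_2=(1,-1)$ and require $\rho(X_2)\le\rho(0)$. Distinct payoffs have distinct distributions on this space, so $\rho(X)=-X(1)$ is a coherent, law-invariant member of $\mathcal R$. Yet the law-invariant program (2) is the same as for the payoff $(1,-1,-1)$ on three equally likely outcomes. There, averaging over permutations forces $\rho(X_2)\ge\rho(-1/3)=1/3$, so the program is infeasible by part (a).

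## 3 Deriving the Reformulation from Supporting Risk Measures

Fix one of the four cases. Call a real-valued function of the payoff *admissible* if it is convex, nonincreasing and translation invariant, and has whichever of coherence and law invariance is imposed. Thus $\mathcal R$ consists of the admissible functions whose values $\delta_j=\rho(X_j)$ satisfy (2b). An *offset* is the number $0$ when coherence is imposed, and any real number otherwise. Admissibility is preserved by finite maxima, by convex combinations and by adding an offset.

We write $X'\equiv X$ for equality in distribution when law invariance is imposed, and for $X'=X$ otherwise. Since $P$ is uniform, equality in distribution means that $X'=X\circ\sigma$ for a permutation $\sigma$ of $\Omega$.

### 3.1 Supporting a risk measure at one payoff

For $j\in\{0,\dots,J\}$ and $y\in\Delta_j$, let $Q_y$ be the probability density equal to $y_n/p^j_n$ on the $n$th cell of $\mathcal P_j$, and set

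$$
s_y(X):=\max_{X'\equiv X}E[-Q_yX'].
$$

Without law invariance, $s_y$ is an expected loss. With it, $s_y$ is the maximum of the expected losses under the densities $Q_y\circ\sigma^{-1}$, and it is law invariant by construction. It is therefore admissible in every case. Taking $X'=X$ shows that

$$
s_y(X)\ge-y^\top\vec X\quad\text{if $X$ is constant on the cells of $\mathcal P_j$, with values $\vec X$.} \tag{4}
$$

**Lemma 3.1.** *Let $\rho$ be admissible and let $Z$ be constant on the cells of $\mathcal P_j$. There exist $y\in\Delta_j$ and an offset $c$ such that*

$$
c-y^\top\vec Z=\rho(Z)\qquad\text{and}\qquad c+s_y(X)\le\rho(X)\ \text{ for every payoff }X.
$$

*Proof.* Restricted to the payoffs $W$ that are constant on the cells, $\rho$ is a finite convex function of $\vec W\in\mathbb R^{M_j}$. Let $-y$ be a subgradient at $\vec Z$ and let $c:=\rho(Z)+y^\top\vec Z$, so that

$$
\rho(W)\ge c-y^\top\vec W\quad\text{for all such }W.
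$$

Raising one entry of $\vec Z$ gives $y\ge0$ by monotonicity. Taking $W=Z\pm1$ gives $\vec 1^\top y=1$. Under coherence, $W=0$ and $W=2Z$ give $c\le0$ and $c\ge0$.

Now let $X$ be any payoff, and let $\bar X$ be obtained by averaging $X$ over each cell. Then $\bar X$ is the mean of the payoffs $X\circ\tau$ over all permutations $\tau$ that map each cell to itself. These payoffs satisfy $X\circ\tau\equiv X$, since without law invariance the cells are singletons. By convexity,

$$
\rho(X)\ge\rho(\bar X)\ge c-E[Q_y\bar X]=c-E[Q_yX]. \tag{5}
$$

Applying (5) to every $X'\equiv X$ gives $\rho(X)\ge c+s_y(X)$. □

The next lemma locates $s_y$ in the two programs.

**Lemma 3.2.** *For $y\in\Delta_j$ and $1\le i\le J$,*

$$
-s_y(X_i)=\min_{C\in\mathcal K_{ji}}y^\top C\vec X_i .
$$

*When $j\ge1$ and $y_j=y$, this number is also the largest value that the definition of $u_{ij}$ allows.*

*Proof.* Without law invariance, all three quantities equal $y^\top\vec X_i$. With it, $\pi_{nm}:=p^j_nC_{nm}$ ranges over the joint distributions with marginals $p^j$ and $p^i$, and

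$$
y^\top C\vec X_i=E_\pi[QX],\qquad\text{where } Q(n,m):=y_n/p^j_n,\quad X(n,m):=(\vec X_i)_m .
$$

Each permutation $\sigma$ yields such a $\pi$, namely the joint distribution of the cell of $\omega$ in $\mathcal P_j$ and the cell of $\sigma(\omega)$ in $\mathcal P_i$. Its cost is $E[Q_y\,(X_i\circ\sigma)]$. The first claim thus says that some permutation yields a minimizer.

Adding a constant to $X_i$ changes all costs equally, so assume $X_i\ge0$. Then

$$
E_\pi[QX]=\int_0^\infty\!\!\int_0^\infty\pi(Q>a,\,X>b)\,da\,db\ \ge\int_0^\infty\!\!\int_0^\infty\big(P(Q_y>a)+P(X_i>b)-1\big)^+da\,db,
$$

and the right side does not depend on $\pi$. Order the outcomes so that $Q_y$ is nonincreasing, and choose $\sigma$ so that $X_i\circ\sigma$ is nondecreasing. The events $\{Q_y>a\}$ and $\{X_i\circ\sigma>b\}$ are then an initial and a final segment of $\Omega$, so equality holds.

For the second claim, maximizing $u_{ij}$ subject to (2e) is the linear programming dual of minimizing $E_\pi[QX]$. The multipliers of the two marginal constraints are $(v_{ij})_m/p^i_m$ and $(w_{ij})_n/p^j_n$. □

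### 3.2 The case of the compared payoffs

We first show that (2) describes exactly the risk values that members of $\mathcal R$ can assign to $X_1,\dots,X_J$.

**Lemma 3.3.** *A vector $\delta$ is part of a feasible solution of (2) if and only if some $\rho\in\mathcal R$ has $\rho(X_j)=\delta_j$ for all $j$.*

*Proof.* Increasing $u_{ij}$ only relaxes (2c) and (2c′), so by Lemma 3.2 we may replace it with $-s_{y_j}(X_i)$. Set $c_j:=0$ under coherence and $c_j:=\delta_j+y_j^\top\vec X_j$ otherwise. Both (2c) and (2c′) then read

$$
c_j-y_j^\top\vec X_j\ge\delta_j\quad\forall\,j,\qquad\quad c_j+s_{y_j}(X_i)\le\delta_i\quad\forall\,i\ne j. \tag{6}
$$

If $\delta$ lists the values of some $\rho\in\mathcal R$, then (2b) holds, and Lemma 3.1 applied at each $X_j$ gives (6).

Conversely, assume (2b) and (6), and consider the admissible functions $f_j:=c_j+s_{y_j}$. Since $X_1=0$ and $\delta_1=0$, we have $c_1=0$ and $f_1(X_1)=\delta_1$. Together with (4) and (6), this gives

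$$
f_1(X_j)\le\delta_j\le f_j(X_j)\quad\text{for every }j.
$$

Some convex combination $g_j$ of $f_1$ and $f_j$ therefore has $g_j(X_j)=\delta_j$. For $i\ne j$ it has $g_j(X_i)\le\delta_i$, because both $f_1$ and $f_j$ do. Hence $\rho:=\max_jg_j$ is admissible and takes the values $\delta_j$. By (2b), it belongs to $\mathcal R$. □

*Proof of Proposition 2.2(a) and (b).* Part (a) follows from Lemma 3.3. Every $\rho\in\mathcal R$ has $\rho(X_j)\le-\min_\omega X_j(\omega)$, so the linear program (2), when feasible, is bounded and has an optimal solution. Let $\bar\delta$ be optimal, and let $\bar\rho\in\mathcal R$ take these values. For any $\rho\in\mathcal R$, the function $\max\{\rho,\bar\rho\}$ also belongs to $\mathcal R$. Its values would improve on $\bar\delta$ unless

$$
\rho(X_j)\le\bar\delta_j\quad\text{for all }j. \tag{7}
$$

Thus $\bar\delta_j=\varrho_{\mathcal R}(X_j)$. □

### 3.3 The case of the payoff being optimized

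It remains to add one more supporting measure, at $Z:=Z(x)$.

*Proof of Proposition 2.2(c).* Constraint (3c) says that $C_j=\sum_V\lambda_{jV}V$ and $\theta_j=\sum_V\lambda_{jV}$ for some $\lambda\ge0$, where $V$ runs over the vertices of $\mathcal K_{0j}$. For fixed $x$, problem (3) therefore minimizes $t$ subject to

$$
\vec Z+t\ge\sum_{j,V}\lambda_{jV}\,(V\vec X_j+\bar\delta_j),\qquad\lambda\ge0,
$$

and, unless coherence is imposed, $\sum_{j,V}\lambda_{jV}=1$. Its dual maximizes $c-y^\top\vec Z$ over $y\in\Delta_0$ and offsets $c$ such that $c\le y^\top V\vec X_j+\bar\delta_j$ for all $j$ and $V$. By Lemma 3.2, the dual is

$$
\max\ \big\{\,c-y^\top\vec Z\ \big|\ y\in\Delta_0,\ c\text{ an offset},\ c+s_y(X_j)\le\bar\delta_j\ \ \forall\,j\,\big\}. \tag{8}
$$

For any $\rho\in\mathcal R$, Lemma 3.1 gives a pair $(y,c)$ with objective value $\rho(Z)$, and this pair is feasible by (7). So (8) is feasible and its value is at least $\varrho_{\mathcal R}(Z)$.

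Conversely, let $(y,c)$ be feasible in (8). The admissible function $\rho:=\max\{\bar\rho,\,c+s_y\}$ agrees with $\bar\rho$ at every $X_j$, so it belongs to $\mathcal R$. By (4), $\rho(Z)\ge c-y^\top\vec Z$. The value of (8) is therefore exactly $\varrho_{\mathcal R}(Z)$.

The primal problem is feasible for large $t$. By linear programming duality, it attains this same value. □

## 4 Conclusion

We have derived the four reformulations of Delage and Li from a single supporting inequality. The proof needs no acceptance sets, no enlarged list of comparisons, no appeal to Birkhoff's theorem and no aggregation of variables. Law invariance is handled by the averaging step (5) and the sorting step of Lemma 3.2, while coherence amounts to setting an offset to zero. The proof also explains the size of the law-invariant programs: at a payoff that takes $M_j$ values, a law-invariant convex risk measure is supported by a shifted spectral measure with $M_j$ weights, however many equally likely outcomes there are.

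## A Extension to atomless outcome spaces

One may prefer a law-invariant risk measure to be defined on all finitely supported distributions at once. The proof carries over to that setting, and rational probabilities are no longer needed. This appendix is not used in section 3.

**Proposition A.1.** *Let $(\Omega,P)$ be atomless, and let the payoffs be the finitely valued random variables, identified when almost surely equal. Impose law invariance, with or without coherence, and let each $\mathcal P_j$ be a finite measurable partition whose cells have positive probability. Then parts (a) to (c) of Proposition 2.2 hold.*

*Proof.* We use the standard fact that every event of positive probability in an atomless space carries a conditionally uniform random variable. In particular, it can be split in any prescribed proportions. Section 3 relied on the finite uniform space in three places: the admissibility of $s_y$, the first claim of Lemma 3.2, and the inequality $\rho(\bar X)\le\rho(X)$ in (5).

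By splitting events, any coupling of the distributions of two finitely valued variables can be realized while either variable is kept unchanged. Hence the maximum defining $s_y(X)$ is a maximum over the polytope of couplings, and it equals $\max_{Q\equiv Q_y}E[-QX]$. This shows that $s_y$ is admissible.

In the same way, every $\pi$ in Lemma 3.2 is realized by some $X'\equiv X_i$. Conversely, every $X'\equiv X_i$ yields such a $\pi$ once its level sets are split into cells with probabilities $p^i$. This gives the first claim of that lemma.

For the last point, let $U$ be uniform on $[0,1)$ conditionally on each cell, and let $h_n$ be the right-continuous quantile function of $X$ conditionally on the $n$th cell. For an integer $L\ge1$ and $k=0,\dots,L-1$, define

$$
X^k:=h_n\big((U+k/L)\bmod1\big)\quad\text{on the $n$th cell.}
$$

Then $X^k\equiv X$. On the $n$th cell, the mean of the $X^k$ is a Riemann sum of the monotone function $h_n$ over $L$ equal intervals. It therefore exceeds $\int_0^1h_n$, which is the value of $\bar X$ on that cell, by at most $d/L$, where $d:=\max X-\min X$. Monotonicity, translation invariance and convexity give

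$$
\rho(\bar X)-\frac dL\ \le\ \rho\Big(\frac1L\sum_{k}X^k\Big)\ \le\ \rho(X).
$$

Letting $L\to\infty$ completes the proof. □
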